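\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\nindep}{\mathrel{\not\!\perp\!\!\!\perp}}
\newcommand{\starto}{\mathrel{{*}\!{\to}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bN}{\mathbf{N}}
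\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}

\title{Identifying Causal Relations Locally with an\\ Optimal Number of Independence Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a treatment causes a target in all, some or none of a set of Markov equivalent directed acyclic graphs can be decided from the local structure around the treatment and some conditional independence tests. The existing method uses up to $m+2$ tests, where $m$ is the number of maximal cliques among the siblings of the treatment. In this paper, we first give a new local characterization that needs only $\lfloor\log_2 m\rfloor+2$ tests, from the same input and under the same assumptions. Next, we prove that this number is optimal for every local structure with $m\ge2$: no deterministic algorithm saves a test without conditioning on the target, and none saves more than one. With randomization, the worst-case number of tests is $\Theta(\min\{\omega,\log m\})$, where $\omega$ is the size of the largest of these cliques. Finally, we allow hidden variables and arbitrary background knowledge. A treatment with $d$ neighbors may then have exponentially many maximal local configurations. Given these configurations, we show that $d$ tests suffice and that $\Omega(d)$ tests can be necessary.
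\end{abstract}

\section{Introduction}\label{sec:intro}

Many causal questions concern one pair of variables: does a treatment $X$ influence a target $Y$? In a causal directed acyclic graph (DAG), $X$ is a \emph{cause} of $Y$ when a directed path leads from $X$ to $Y$. Conditional independencies determine the DAG only up to Markov equivalence, so the question has three answers. The treatment is a \emph{definite cause} if it is a cause in every candidate DAG, a \emph{definite non-cause} if it is a cause in none, and a \emph{possible cause} otherwise.

\citet{fang2022} showed that the answer can be found without the whole graph. Their algorithm, local ITC, receives the parents of $X$ and the graph over the siblings (undirected neighbors) of $X$ in the completed partially directed acyclic graph (CPDAG). It makes two independence tests, followed by one test for each of the $m$ maximal cliques among the siblings. The approach has since been carried over to background knowledge \citep{zheng2024} and to hidden variables \citep{li2025}. These extensions also examine the maximal cliques one at a time. With hidden variables, the number of such cliques can be exponential in the degree of $X$.

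In this paper, we determine how many tests are needed once the local structure is known. The idea is to condition on the \emph{union} of many candidate parent sets. Such a union is usually not the parent set of $X$ in any equivalent graph, but the test still has an exact graphical meaning. We obtain three results.

\begin{enumerate}
\item Under the assumptions of \citet{fang2022}, with or without known edge orientations, $\lfloor\log_2m\rfloor+2$ tests suffice in place of $m+2$ (Theorem~\ref{thm:det}). For \emph{every} local structure with $m\ge2$, this is exactly optimal among deterministic algorithms that do not condition on the target. Arbitrary tests between sets of variables save at most one (Theorem~\ref{thm:lower}).
\item If the cliques have size at most $\omega$, a randomized algorithm with error probability $\delta$ needs only $O(\omega\log(1/\delta))$ tests, however many siblings there are. For constant $\delta$, the worst-case complexity is $\Theta(\min\{\omega,\log m\})$ (Theorems~\ref{thm:rand} and~\ref{thm:randlower}).
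\item With hidden variables and any background knowledge, one test per neighbor of $X$ determines, for all candidate graphs at once, whether $X$ causes $Y$. In the worst case this is optimal up to a constant factor (Theorems~\ref{thm:hidden} and~\ref{thm:randlower}).
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting and reviews earlier work. Section~\ref{sec:anatomy} describes what a single test reveals, and Section~\ref{sec:local} derives the local characterizations. Algorithms and lower bounds follow in Sections~\ref{sec:algo} and~\ref{sec:lower}, and Section~\ref{sec:conclusion} discusses limitations. Graph terminology and proofs are in Appendices~\ref{app:graph} and~\ref{app:proofs}.

\section{Preliminaries and Related Work}\label{sec:prelim}

We write $pa$, $ch$, $sib$, $adj$, $an$ and $de$ for parents, children, siblings, adjacent vertices, ancestors and descendants. Every vertex counts as its own ancestor and descendant. Throughout, we assume the causal Markov and faithfulness conditions and no selection bias. A \emph{test} asks an oracle whether $\bA\indep\bA'\mid\bZ$ holds for disjoint sets of observed variables, and the answer agrees with separation in the true graph. Hidden variables are excluded unless we say otherwise.

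\subsection{Causal DAG Models and Local Structures}

Two DAGs over $\bV$ are Markov equivalent exactly when their skeletons and v-structures agree \citep{verma1990}. Take the members of an equivalence class that contain a prescribed, possibly empty, set of directed edges, and assume that there is at least one. They are represented by a \emph{maximally oriented partially directed acyclic graph} (MPDAG) $\G$, in which an edge is directed if and only if all of them orient it alike \citep{meek1995}. We denote this set of DAGs by $[\G]$. When no edge is prescribed, $\G$ is the CPDAG.

Following \citet{fang2022}, a definite cause $X$ of $Y$ is \emph{explicit} if $\G$ has a directed path from $X$ to $Y$, and \emph{implicit} otherwise. The \emph{type} of $(X,Y)$ is thus one of four: definite non-cause, possible cause, implicit cause or explicit cause.

The \emph{local structure} of $X$ consists of
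\[
\bP=pa(X,\G),\qquad \bN=sib(X,\G),\qquad \cH=\text{the skeleton of $\G$ over $\bN$}.
\]
Let $m$ be the number of maximal cliques of $\cH$, and let $\omega$ be their largest size. If $\bN=\emptyset$, we count $\emptyset$ as the only maximal clique. The graph $\cH$ is chordal, because it is an induced subgraph of a chain component of the CPDAG \citep{andersson1997}.

We assume that $Y\notin\bP\cup\bN\cup\{X\}$. No test is needed for a target in $\bP$, of which $X$ is a definite non-cause, or for a target in $\bN$, of which $X$ is a possible cause.

\subsection{Models with Hidden Variables}\label{sec:mag}

A DAG with hidden variables induces a \emph{maximal ancestral graph} (MAG) over the observed variables, with the same separations and ancestral relations among them \citep{richardson2002}. Let $\cR$ be any non-empty set of Markov equivalent MAGs. It may be a whole equivalence class, or the part that agrees with background knowledge of any kind. Definite causes, definite non-causes and possible causes are defined relative to $\cR$.

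The \emph{Markov blanket} $\bW$ of $X$ is the set of vertices joined to $X$ by a collider path. It is the same for all members of $\cR$, since $v\in\bW$ if and only if $X\nindep v\mid\bV\setminus\{X,v\}$. The \emph{local configuration} of $\M\in\cR$ is
\[
\bZ_\M=\bW\setminus de(X,\M).
\]
It plays the role that the parent set of $X$ plays in a DAG. A neighbor of $X$ is a child of $X$ in $\M$ exactly when it lies outside $\bZ_\M$. In this setting, the local structure consists of $adj(X)$, $\bW$ and the family $\cZ=\{\bZ_\M:\M\in\cR\}$. It settles the question for targets in $\bW$, so we consider $Y\notin\bW\cup\{X\}$.

\subsection{Related Work}

\citet{fang2022} characterized definite causes in a CPDAG, building on a sufficient condition of \citet{roumpelaki2016} and the critical sets of \citet{fang2020}. \citet{zuo2022} extended the graphical criterion to MPDAGs, and \citet{zheng2024} extended the local one. \citet{schubert2026} use the two single-test criteria of \citet{fang2022} to learn optimal adjustment sets. For hidden variables, \citet{li2025} state local criteria in terms of a partial ancestral graph, with a test for each maximal clique of undetermined neighbors. Our input in that setting has a different form, namely the family $\cZ$, and we compare only the numbers of tests involving the target.

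The number of independence tests has also been studied for global tasks: testing membership in an equivalence class \citep{zhang2024} and learning a CPDAG \citep{franquesa2026}. We know of no earlier bound below linear in $m$ for the local problem, and of no lower bound for it. Our algorithms use the pooling principle of group testing \citep{du2000}. Other borrowed techniques are credited where they appear.

\section{An Anatomy of Independence Tests}\label{sec:anatomy}

In this section, we describe the outcome of a test whose conditioning set need not come from any single candidate graph.

\subsection{Tests and Critical Sets}

\begin{definition}[Critical Set; \citealp{fang2020}]
The critical set $\bC$ of $X$ with respect to $Y$ in an MPDAG $\G$ is the set of second vertices of the chordless partially directed paths from $X$ to $Y$.
\end{definition}

It is known that $\bC$ determines the type of $(X,Y)$.

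\begin{proposition}[\citealp{fang2022,zuo2022}]\label{prop:types}
The treatment is a definite non-cause of $Y$ if $\bC=\emptyset$, and an explicit cause if $\bC\not\subseteq\bN$. In the remaining case, it is a possible cause if $\bC$ is a clique of $\cH$, and an implicit cause if it is not.
\end{proposition}

The critical set depends on paths far from $X$. Nevertheless, one test decides whether it lies in any given set of siblings.

\begin{theorem}\label{thm:contain}
Let $\G$ be an MPDAG. For every $\bS\subseteq\bN$,
\[
X\indep Y\mid\bP\cup\bS\quad\Longleftrightarrow\quad\bC\subseteq\bS .
\]
\end{theorem}

For CPDAGs, the cases where $\bS$ is empty, all of $\bN$, or a maximal clique underlie Theorems 2--4 of \citet{fang2022}. Our savings come from the other subsets.

\subsection{Pooling Local Configurations}

With hidden variables, enlarging a conditioning set can open long collider paths. The next result shows that a union of local configurations never destroys a separation achieved by one of them.

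\begin{theorem}\label{thm:pool}
Let $\cQ$ be a non-empty set of Markov equivalent MAGs, and let $Y\notin\bW\cup\{X\}$. If $X$ is not a cause of $Y$ in at least one member of $\cQ$, then
\[
X\indep Y\;\Big|\;\bigcup_{\M\in\cQ}\bZ_\M .
\]
\end{theorem}

For a single MAG, this is a form of the local Markov property \citep{richardson2003}. In general, the union may contain descendants of $X$ in every member of $\cQ$, so that property does not apply directly.

\section{Local Characterizations with Few Tests}\label{sec:local}

The maximal cliques of a chordal graph have an ordering $\bK_1,\dots,\bK_m$ with the \emph{running intersection property} \citep{blair1993}. With $\bU_i=\bK_1\cup\dots\cup\bK_i$, this means that for each $i\ge2$ the set $\bK_i\cap\bU_{i-1}$ is contained in some $\bK_j$ with $j<i$. Fix such an ordering for $\cH$.

\begin{definition}[Threshold]
The threshold $\tau$ of $Y$ is the least $i\in\{1,\dots,m\}$ such that $X\indep Y\mid\bP\cup\bU_i$. If there is none, $\tau=m+1$.
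\end{definition}

\begin{theorem}\label{thm:threshold}
For $1\le i\le m$, we have $X\indep Y\mid\bP\cup\bU_i$ if and only if $i\ge\tau$. Moreover:
\begin{enumerate}
\item[(a)] If $\tau=1$, then $X$ is a definite non-cause of $Y$ when $X\indep Y\mid\bP$, and a possible cause otherwise.
\item[(b)] If $2\le\tau\le m$, then $X$ is a possible cause of $Y$ when $X\indep Y\mid\bP\cup\bK_\tau$, and an implicit cause otherwise.
\item[(c)] If $\tau=m+1$, then $X$ is an explicit cause of $Y$.
\end{enumerate}
\end{theorem}

Thus at most one maximal clique has to be tested on its own, and a monotone sequence of independence statements tells us which.

\begin{example}\label{ex:path}
Let $\cH$ be the path $s_1-s_2-\dots-s_8$, with $\bK_i=\{s_i,s_{i+1}\}$ and $m=7$. Suppose that $\bP=\emptyset$ and that the only other vertex besides $X$ is $Y$, with edges $s_2\to Y\leftarrow s_6$. Then $\bC=\{s_2,s_6\}$ and $\tau=5$. Since $X\nindep Y\mid\{s_5,s_6\}$, the treatment is an implicit cause of $Y$.
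\end{example}

With hidden variables, the undetermined neighbors of $X$ need not induce a chordal graph, so we pool in another way. For each $u\in adj(X)$ that is a child of $X$ in some member of $\cR$, put
\[
\bZ^u=\bigcup\{\bZ\in\cZ: u\notin\bZ\}.
\]
Let $\widehat\bC$ be the set of those $u$ for which $X\nindep Y\mid\bZ^u$.

\begin{theorem}\label{thm:hidden}
Let $\cR$ be a non-empty set of Markov equivalent MAGs, and let $Y\notin\bW\cup\{X\}$. For every $\M\in\cR$,
\[
X\text{ is a cause of }Y\text{ in }\M\quad\Longleftrightarrow\quad\widehat\bC\not\subseteq\bZ_\M .
\]
Consequently, $X$ is a definite cause if no set in $\cZ$ contains $\widehat\bC$, a definite non-cause if all of them do, and a possible cause otherwise. This is decided by at most $d=|adj(X)|$ tests, all chosen in advance.
\end{theorem}

\begin{example}\label{ex:hidden}
Let $X$ be a parent of $a_1,b_1,\dots,a_k,b_k$. Join every two of these $d=2k$ vertices by a bidirected edge, except for the pairs $\{a_i,b_i\}$. Let $Y$ be a child of some of them, and let $\cR$ be the whole equivalence class. Then $\cZ$ consists of all cliques among the neighbors of $X$ (Appendix~\ref{app:randlower}), and $2^k$ of these are maximal. Theorem~\ref{thm:hidden} uses $2k$ tests, with $\bZ^u=\bW\setminus\{u\}$.
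\end{example}

\section{Algorithms}\label{sec:algo}

Theorem~\ref{thm:hidden} already specifies the procedure for hidden variables. Here we give two algorithms for CPDAGs and MPDAGs. Both use only tests of the form $X\indep Y\mid\bP\cup\bS$ with $\bS\subseteq\bN$.

\subsection{A Deterministic Algorithm}

Algorithm~\ref{algo:det} finds the threshold by bisection and then applies Theorem~\ref{thm:threshold}.

\begin{algorithm}[t]
\caption{Identifying the type of causal relation by bisection}
\label{algo:det}
\begin{algorithmic}[1]
\REQUIRE $X$, $Y$, the local structure $(\bP,\bN,\cH)$, and an independence oracle.
\ENSURE The type of $(X,Y)$.
\STATE compute $\bK_1,\dots,\bK_m$, and set $\ell=1$ and $h=m+1$
\WHILE{$\ell<h$}
\STATE set $i=\lfloor(\ell+h)/2\rfloor$
\STATE if $X\indep Y\mid\bP\cup\bU_i$, set $h=i$; otherwise set $\ell=i+1$
\ENDWHILE
\IF{$\ell=m+1$}
\RETURN explicit cause
\ELSIF{$\ell=1$}
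\RETURN definite non-cause if $X\indep Y\mid\bP$, else possible cause
\ELSE
\RETURN possible cause if $X\indep Y\mid\bP\cup\bK_\ell$, else implicit cause
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:det}
For every MPDAG, and in particular every CPDAG, Algorithm~\ref{algo:det} returns the correct type after at most $\lfloor\log_2m\rfloor+2$ tests.
\end{theorem}

In Example~\ref{ex:path}, the algorithm tests $\bU_4$, $\bU_6$, $\bU_5$ and $\bK_5$, whereas local ITC makes nine tests.

The bound also controls statistical error. Suppose that the local structure is correct and that each fixed test errs with probability at most $\varepsilon$, with arbitrary dependence between tests. A wrong output requires an error in one of the tests of the error-free run. Its probability is therefore at most $(\lfloor\log_2m\rfloor+2)\varepsilon$.

\subsection{A Randomized Algorithm}\label{sec:rand}

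By Theorem~\ref{thm:contain}, the tests with $\bS=\emptyset$ and $\bS=\bN$ settle the type unless $\emptyset\ne\bC\subseteq\bN$. In that case, the test with $\bS=\bN\setminus\bR$ tells us whether $\bC$ meets $\bR$. We call this \emph{probing} $\bR$. It remains to decide whether $\bC$ is a clique.

Order $\bN$ so that the earlier neighbors of each vertex form a clique; the reverse of a perfect elimination ordering does this \citep{blair1993}. Greedy coloring in this order partitions $\bN$ into independent sets $\bN_1,\dots,\bN_\omega$. For colors $i\ne j$, the procedure $\textsc{Check}(i,j)$ draws a uniformly random subset $\bR\subseteq\bN_j$ and probes the two sets
\[
\bR\qquad\text{and}\qquad\{v\in\bN_i: v\text{ has an earlier neighbor in }\bR\}.
\]
It \emph{passes} if the answers agree. With $r=\lceil\log_2(1/\delta)\rceil$ and independent random choices, the algorithm continues as follows.

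\begin{enumerate}
\item[(S1)] Probe every $\bN_j$, and let $J$ be the set of colors that $\bC$ meets.
\item[(S2)] For each $j\in J$, repeat $r$ times: split $\bN_j$ into two parts uniformly at random and probe both. If $\bC$ meets both, return implicit cause.
\item[(S3)] Run a knockout tournament on $J$. In round $\ell=1,2,\dots$, pair up the remaining colors, with at most one bye. In a pair $(i,j)$, color $i$ advances if $r+\ell$ runs of $\textsc{Check}(i,j)$ all pass, and $j$ advances otherwise. Let $w$ be the winner.
\item[(S4)] Run $\textsc{Check}(w,j)$ $r$ times for each $j\in J\setminus\{w\}$. Return possible cause if all runs pass, and implicit cause otherwise.
\end{enumerate}

The procedure $\textsc{Check}$ adapts the public-coin protocol for equality \citep{kushilevitz1997}. Increasing the repetitions from round to round is a device for finding a maximum from noisy comparisons \citep{feige1994}.

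\begin{theorem}\label{thm:rand}
Let $\bN\ne\emptyset$ and $0<\delta\le1/2$. For every MPDAG, the randomized algorithm makes $O(\omega\log(1/\delta))$ tests and returns the correct type with probability at least $1-\delta$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

Our lower bounds hold even if the algorithm knows the entire graph apart from the target. Let $\G_0$ be any MPDAG over $\bV\setminus\{Y\}$ in which $X$ has local structure $(\bP,\bN,\cH)$ with $m\ge2$. For $\bB\subseteq\bN$ or $\bB=\bN\cup\{X\}$, take a member of $[\G_0]$ and add $Y$ as a childless vertex with parent set $\bB$. Let $\G_\bB$ be the MPDAG of the result, with the same prescribed edges as $\G_0$. If $\G_0$ is a CPDAG, so is $\G_\bB$.

\begin{lemma}\label{lem:family}
In every $\G_\bB$, the local structure of $X$ is $(\bP,\bN,\cH)$. If $\bB\subseteq\bN$, the critical set is $\bB$. If $\bB=\bN\cup\{X\}$, then $X$ is an explicit cause of $Y$.
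\end{lemma}

\begin{theorem}\label{thm:lower}
Fix any such $\G_0$. Suppose that a deterministic adaptive algorithm returns the correct type for every $\G_\bB$, using at most $t$ tests $\bA\indep\bA'\mid\bZ$.
\begin{enumerate}
\item[(a)] If $Y\notin\bZ$ in all its tests, then $t\ge\lfloor\log_2m\rfloor+2$.
\item[(b)] With no restriction on the tests, $t\ge\lfloor\log_2m\rfloor+1$.
\end{enumerate}
\end{theorem}

Local ITC draws its tests from a list fixed in advance. Such a list cannot always be shortened, so adaptivity is essential in Theorem~\ref{thm:det}.

\begin{proposition}\label{prop:fixed}
For every $m\ge2$, there is a CPDAG local structure with $m$ maximal cliques for which any fixed list of tests that determines the type, and does not condition on $Y$, has at least $m+2$ members.
\end{proposition}

Finally, we bound randomized algorithms. Unlike Theorem~\ref{thm:lower}, these statements concern the worst local structure with given parameters.

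\begin{theorem}\label{thm:randlower}
Consider randomized adaptive algorithms that receive the local structure, may use arbitrary tests, and decide whether $X$ is a definite cause of $Y$ with error probability at most $1/3$.
\begin{enumerate}
\item[(a)] For all $m,\omega\ge2$, there is a CPDAG local structure with at most $m$ maximal cliques, each of size at most $\omega$, that requires $\Omega(\min\{\omega,\log m\})$ tests.
\item[(b)] With hidden variables, the local structure of Example~\ref{ex:hidden} requires $\Omega(d)$ tests.
\end{enumerate}
\end{theorem}

Part (a) matches the better of Theorems~\ref{thm:det} and~\ref{thm:rand}, and part (b) matches Theorem~\ref{thm:hidden}.

\section{Concluding Remarks}\label{sec:conclusion}

Conditioning on unions of candidate sets reduces exponentially the number of tests needed to identify a causal relation locally. Without hidden variables, the count falls from $m+2$ to the optimal $\lfloor\log_2m\rfloor+2$. With hidden variables, it is linear in the degree of the treatment.

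We have counted the tests made after the local structure is available. That structure is obtained once for all targets, and our results do not lower the cost of learning it. With hidden variables, $\cZ$ may be exponentially large, so Theorem~\ref{thm:hidden} bounds the number of tests and not the running time. Also, although our algorithms for MPDAGs never condition on more than $\bP\cup\bN$, which local ITC also uses, their conditioning sets are often larger than $\bP$ together with one clique. How this trades off against the number of tests in small samples is left open, as is the extension to selection bias.

\appendix

\section{Graph Terminology}\label{app:graph}

A \emph{walk} is a sequence of successively adjacent vertices, and a \emph{path} is a walk without repeated vertices. We write $\pi(u,v)$ for the part of $\pi$ from $u$ to $v$. A path is \emph{chordless} if no two non-consecutive vertices on it are adjacent. In an MPDAG, a path is \emph{partially directed} if none of its edges points back towards its start. A \emph{clique} is a possibly empty set of pairwise adjacent vertices. An undirected graph is \emph{chordal} if each cycle of length at least four has a chord.

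A MAG has directed and bidirected edges, and $u\starto v$ denotes an edge \emph{into} $v$, that is, $u\to v$ or $u\leftrightarrow v$. A MAG is \emph{ancestral}: if $u\starto v$, then $v$ is not an ancestor of $u$. It is also \emph{maximal}: any two non-adjacent vertices are separated by some set. Every DAG is a MAG.

An interior occurrence of a vertex on a walk is a \emph{collider} if both incident edges are into it. A path is \emph{open} given $\bZ$ if its colliders are ancestors of $\bZ$ and its other vertices are outside $\bZ$. Two sets are \emph{separated} by $\bZ$ if no open path joins them. A \emph{collider path} is a path whose interior vertices are all colliders; single edges are included. It is \emph{minimal} if no proper subsequence with the same endpoints is a collider path.

We use the following published facts.
\begin{enumerate}
\item[(F1)] Call a walk \emph{active} given $\bZ$ if all its colliders are in $\bZ$ and all its other vertex occurrences are outside $\bZ$. Two distinct vertices are joined by an open path if and only if they are joined by an active walk \citep{koster2002}.
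\item[(F2)] Markov equivalent MAGs have the same adjacencies and the same minimal collider paths \citep{zhao2005}. In particular, they have the same unshielded colliders, that is, colliders whose two neighbors on the path are non-adjacent.
\item[(F3)] Separation in a MAG satisfies the graphoid axioms, including intersection \citep{sadeghi2014}.
\item[(F4)] In a DAG, $\bA\indep\bA'\mid\bZ$ if and only if $\bZ$ separates $\bA$ from $\bA'$ in the moral graph over $an(\bA\cup\bA'\cup\bZ)$ \citep{lauritzen1990}. The moral graph joins parents with a common child and drops all directions.
\item[(F5)] In a CPDAG $\G^*$, no partially directed cycle contains a directed edge \citep{andersson1997}. For each $X$, some $\D\in[\G^*]$ has $pa(X,\D)=pa(X,\G^*)$ \citep[Lemma~3.1]{maathuis2009}.
\end{enumerate}

\section{Detailed Proofs}\label{app:proofs}

We begin with two standard observations.

\begin{lemma}\label{lem:chordless}
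In a MAG, every directed path has a subsequence that is a chordless directed path with the same endpoints. Let $(v_0,\dots,v_n)$ be a chordless directed path in $\M$, and let $\M'$ be equivalent to $\M$. If $v_0\starto v_1$ in $\M'$, then $v_1\to\dots\to v_n$ in $\M'$.
\end{lemma}

\begin{proof}
In an ancestral graph, a chord of a directed path is directed forwards, so it shortens the path. For the second claim, (F2) shows that no interior vertex is a collider in $\M'$. Hence $v_{i-1}\starto v_i$ forces $v_i\to v_{i+1}$.
\end{proof}

A chordless partially directed path in an MPDAG $\G$ has no collider in any member of $[\G]$, since v-structures are oriented in $\G$. It is therefore directed in each member that directs its first edge forwards, and there is such a member. Conversely, a path directed in some member is partially directed in $\G$. Thus
\begin{equation}\label{eq:critical}
\begin{gathered}
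u\in\bC\ \text{ if and only if some $\D\in[\G]$ has}\\
\text{a chordless directed path from $X$ to $Y$ that starts with $X\to u$.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:source}
Let $\bP^*$ and $\bN^*$ be the parents and siblings of $X$ in a CPDAG $\G^*$, and let $\D\in[\G^*]$ satisfy $pa(X,\D)=\bP^*$. For $s\in\bN^*$, we have $pa(s,\D)\subseteq\bP^*\cup\bN^*\cup\{X\}$. Any two parents of $s$ that are not both in $\bP^*$ are adjacent.
\end{lemma}

\begin{proof}
Let $q\ne X$ be a parent of $s$. The edge $X\to s$ of $\D$ is undirected in $\G^*$, so it is in no v-structure. Hence $q$ is adjacent to $X$. If $X\to q$ were in $\G^*$, the cycle $(X,q,s,X)$ would violate (F5). This proves the inclusion. By (F5), a parent of $s$ in $\bN^*\cup\{X\}$ is joined to $s$ by an undirected edge of $\G^*$. That edge is in no v-structure, so this parent is adjacent to all the others.
\end{proof}

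\subsection{Proof of Proposition~\ref{prop:types}}

\begin{proof}
Theorem~4.5 of \citet{zuo2022}, which for CPDAGs is Theorem~1 of \citet{fang2022}, states that $X$ is a definite cause of $Y$ if and only if $\bC$ meets $ch(X,\G)$ or $\bC$ is not a clique. By Lemma~\ref{lem:chordless} and \eqref{eq:critical}, $X$ is a definite non-cause if and only if $\bC=\emptyset$.

As $\bC\subseteq\bN\cup ch(X,\G)$, it remains to show that $X$ is an explicit cause exactly when $\bC$ meets $ch(X,\G)$. If it does, the corresponding path in \eqref{eq:critical} is directed in every member of $[\G]$, by Lemma~\ref{lem:chordless}. Conversely, a shortest directed path from $X$ to $Y$ in $\G$ is chordless, because a chord would point forwards in every member. Its second vertex is in $\bC\cap ch(X,\G)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:contain}}

\begin{proof}
Suppose that $u\in\bC\setminus\bS$. The directed path in \eqref{eq:critical} contains no neighbor of $X$ other than $u$. It therefore avoids $\bP\cup\bS$ and is open.

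For the converse, let $\bC\subseteq\bS$, and suppose first that $\G$ is a CPDAG. Then $Y$ is not adjacent to $X$, since a child $Y$ would belong to $\bC\setminus\bN$. By (F5), choose $\D\in[\G]$ with $pa(X,\D)=\bP$. Lemma~\ref{lem:source} gives
\begin{equation}\label{eq:anc}
an(\bP\cup\bS,\D)\cap de(X,\D)\subseteq\bN\cup\{X\}.
\end{equation}
Assume that a path $\pi$ from $X$ to $Y$ is open given $\bP\cup\bS$ in $\D$. Its first edge points away from $X$, since otherwise its second vertex is a non-collider in $\bP$. Call an edge $r\leftarrow q$ of $\pi$ \emph{backward} if $r$ precedes $q$.

We show by induction along $\pi$ that all its vertices are descendants of $X$, and that $q\in\bN$ for every backward edge $r\leftarrow q$. Forward edges preserve the claim. Consider a backward edge with $r\in de(X,\D)$; note that $r\ne X$. Following the arrows from $r$ towards $X$, we reach a collider of $\pi$, possibly $r$ itself. Hence $r\in an(\bP\cup\bS,\D)$, and \eqref{eq:anc} gives $r\in\bN$. By Lemma~\ref{lem:source}, $q\in\bP\cup\bN$. Since $q$ is not a collider and $\pi$ is open, $q\notin\bP$. So $q\in\bN\subseteq de(X,\D)$.

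Let $v$ be the last vertex of $\pi$ adjacent to $X$. By the claim, $X\to v$ in $\D$ and $\pi(v,Y)$ has no backward edge. Thus $v$ is a non-collider, and $v\notin\bS$. Take a chordless directed subsequence of $\pi(v,Y)$ and prefix it with $X\to v$. By the choice of $v$, the result is chordless. Hence $v\in\bC\setminus\bS$, a contradiction.

Now let $\G$ be an MPDAG. Denote by $\bP^*$, $\bN^*$ and $\bC^*$ the parents, siblings and critical set in the underlying CPDAG. By \eqref{eq:critical} and Lemma~\ref{lem:chordless}, $\bC=\bC^*\setminus\bP$. The set $\bS^*=(\bP\setminus\bP^*)\cup\bS$ thus satisfies $\bC^*\subseteq\bS^*\subseteq\bN^*$. The CPDAG case gives $X\indep Y\mid\bP^*\cup\bS^*$, and $\bP^*\cup\bS^*=\bP\cup\bS$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pool}}

\begin{proof}
Put
\[
\bT=\bigcap_{\M\in\cQ}de(X,\M)\setminus\{X\},\qquad \bA=\bV\setminus(\bT\cup\{X\}).
\]
The conditioning set in the theorem is $\bA\cap\bW$, and the target is in $\bA\setminus\bW$. It suffices to prove that
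\begin{equation}\label{eq:goal}
X\indep y\mid\bA\setminus\{y\}\qquad\text{for every }y\in\bA\setminus\bW,
\end{equation}
because (F3) then gives $X\indep\bA\setminus\bW\mid\bA\cap\bW$. Fix such a $y$. We need two observations, valid in every $\M\in\cQ$.

\medskip\noindent
\emph{(O1) If $w\in\bT$, $b\notin\bT$ and $w\to b$ in $\M$, then $b\in\bA$ and $X\to b$ in $\M$.}

Acyclicity gives $b\ne X$, so $b\in\bA$. Since $b\in de(X,\M)$, we need only show that $b$ is adjacent to $X$. Suppose not. Choose $\M'\in\cQ$ with $b\notin de(X,\M')$, and a chordless directed path $\rho$ from $X$ to $w$ in $\M'$. Let $v$ be the first vertex of $\rho$ adjacent to $b$, and let $p$ be its predecessor. As $b$ is not a descendant of $v$ in $\M'$, the triple $(p,v,b)$ is an unshielded collider in $\M'$, and hence in $\M$. By Lemma~\ref{lem:chordless}, $\rho(v,w)$ is directed in $\M$. Thus $v$ is an ancestor of $b$ in $\M$, contradicting $b\starto v$.

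\medskip\noindent
\emph{(O2) The vertex $y$ is not a child of $X$, and no collider path from $y$ ends with an edge into a child of $X$.}

Otherwise a collider path would join $y$ to $X$: either $X$ is already on the given path, or we append it. This contradicts $y\notin\bW$.

\medskip\noindent
Suppose that \eqref{eq:goal} fails for $y$, and fix $\M\in\cQ$.

\medskip\noindent
\emph{Step 1: choosing a path.}
By (F1), there is an active walk from $y$ to $X$ given $\bA\setminus\{y\}$. After truncation, $y$ and $X$ occur only at its ends. Its colliders are then in $\bA$, and its interior non-colliders are in $\bT$. Deleting the loops from a walk whose interior vertices are all colliders leaves a collider path. Since $y\notin\bW$, our walk therefore has an interior non-collider. Let $w_1$ be the first one. After deleting loops, the walk begins with a collider path $(y=b_0,b_1,\dots,b_k,w_1)$, where $k\ge0$.

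By (O1) and (O2), the last edge of this path is not $w_1\to b_k$, so it is into $w_1$. The walk then follows directed edges until it first leaves $\bT$, at a vertex $e$. By (O1), $e\in\bA$ is a child of $X$, and by (O2) it differs from every $b_i$. So $\M$ contains a path
\[
\sigma:\quad y=b_0,\ b_1,\ \dots,\ b_k\starto w_1\to\dots\to w_l\to e ,
\]
where $l\ge1$, the vertices $b_1,\dots,b_k$ are colliders in $\bA$, every $w_j$ is in $\bT$, and $e\in\bA$. Let $\sigma$ be a shortest path of this form in $\M$. Its part $\sigma(w_1,e)$ is chordless. We will show that this part is directed in an arbitrary $\M'\in\cQ$.

\medskip\noindent
\emph{Step 2: the initial part of $\sigma$ in $\M'$.}
Suppose that a proper subsequence of $\sigma(y,w_1)$ with the same endpoints were a collider path in $\M$. By (O1) and (O2) it would be into $w_1$, and so it would shorten $\sigma$. Hence $\sigma(y,w_1)$ is a minimal collider path. By (F2) it is a collider path in $\M'$. Applying (O1) and (O2) to $\M'$ shows that $b_k\starto w_1$ in $\M'$.

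\medskip\noindent
\emph{Step 3: the next edge.}
We use a discriminating path argument \citep[see][]{ali2009}. Let $z$ be the successor of $w_1$ on $\sigma$. In $\M$ we have neither $b_0\starto z$ nor $b_j\leftrightarrow z$ for any $j$. Indeed, either edge would give a collider path from $y$ into $z$. If $z\in\bT$, this would shorten $\sigma$, and if $z=e$, it would contradict (O1) and (O2).

In particular, $b_0$ is not a parent of $z$. Let $i$ be the largest index such that $b_i$ is not a parent of $z$ in $\M$. The successor $v$ of $b_i$ on $\sigma$ satisfies $b_i\starto v\to z$, which rules out $z\to b_i$. Hence $b_i$ and $z$ are not adjacent, and some set $\bS$ separates them.

The set $\bS$ contains all of $b_{i+1},\dots,b_k,w_1$. Otherwise, let $v'$ be the first of these outside $\bS$; then $\sigma(b_i,v')$ followed by $v'\to z$ is open in $\M$. Now consider the path $\sigma(b_i,z)$ in $\M'$. It is not open given $\bS$, all its interior vertices are in $\bS$, and $b_{i+1},\dots,b_k$ are colliders on it by Step~2. So $w_1$ is a non-collider on it. Since $b_k\starto w_1$, we get $w_1\to z$ in $\M'$.

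\medskip
By Lemma~\ref{lem:chordless}, $\sigma(w_1,e)$ is directed in $\M'$. As $w_1\in\bT$ and $\M'$ was arbitrary, $e$ is a descendant of $X$ in every member of $\cQ$. This contradicts $e\in\bA$ and proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}
By Theorem~\ref{thm:contain}, $X\indep Y\mid\bP\cup\bU_i$ is equivalent to $\bC\subseteq\bU_i$. The sets $\bU_i$ increase to $\bU_m=\bN$. This gives the first assertion and, with Proposition~\ref{prop:types}, part (c). If $\tau=1$, then $\bC\subseteq\bK_1$ is a clique, and the test given $\bP$ decides whether it is empty. This proves (a).

For (b), we have $\bC\subseteq\bU_\tau$ and $\bC\not\subseteq\bU_{\tau-1}$, so $\emptyset\ne\bC\subseteq\bN$. We claim that $\bC$ is a clique if and only if $\bC\subseteq\bK_\tau$. One direction is clear. For the other, let $j$ be the least index with $\bC\subseteq\bK_j$. Then $j\ge\tau$. If $j>\tau$, then $\bC\subseteq\bK_j\cap\bU_{j-1}$, and the running intersection property puts $\bC$ in an earlier clique. So $j=\tau$. Theorem~\ref{thm:contain} and Proposition~\ref{prop:types} now give (b).
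\end{proof}

\subsection{Proof of Theorem~\ref{thm:hidden}}

\begin{proof}
Let $\cR_u$ be the set of members of $\cR$ containing $X\to u$. Then $\bZ^u$ is the union of their local configurations.

Suppose that $X$ causes $Y$ in $\M$. Take a chordless directed path from $X$ to $Y$ in $\M$, and let $u$ be its second vertex. By Lemma~\ref{lem:chordless}, the path is directed in every member of $\cR_u$. It therefore avoids $\bZ^u$ and is open given $\bZ^u$. Hence $u\in\widehat\bC\setminus\bZ_\M$.

Suppose that $X$ does not cause $Y$ in $\M$, and let $u\in adj(X)\setminus\bZ_\M$. Then $\M\in\cR_u$, and Theorem~\ref{thm:pool} with $\cQ=\cR_u$ gives $X\indep Y\mid\bZ^u$. So $u\notin\widehat\bC$, and $\widehat\bC\subseteq\bZ_\M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}

\begin{proof}
By Theorem~\ref{thm:threshold}, the loop maintains $\ell\le\tau\le h$, and the final output is correct. Bisection on $m+1$ values takes at most $\lceil\log_2(m+1)\rceil=\lfloor\log_2m\rfloor+1$ tests. At most one more test follows.
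\end{proof}

\subsection{Proof of Theorem~\ref{thm:rand}}

\begin{proof}
Steps (S1), (S2) and (S4) make $O(\omega r)$ tests. Round $\ell$ of (S3) has at most $\omega/2^{\ell-1}$ pairs. So (S3) makes at most $\sum_{\ell\ge1}2(r+\ell)\omega/2^{\ell-1}=O(\omega r)$ tests.

For correctness, we may assume that $\emptyset\ne\bC\subseteq\bN$. If two vertices of $\bC$ share a color, then $\bC$ is not a clique. Each random split of that color separates the two with probability $1/2$. Hence (S2) gives the correct answer with probability at least $1-2^{-r}$.

Otherwise $\bC\cap\bN_j=\{c_j\}$ for each $j\in J$, and (S2) returns nothing. The earlier neighbors of $c_i$ form a clique, so at most one of them has color $j$. If $c_j$ is an earlier neighbor of $c_i$, then $\textsc{Check}(i,j)$ always passes. If not, the first answer is a fair bit independent of the second, and the check passes with probability $1/2$.

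Suppose that $\bC$ is not a clique. Whichever $w$ wins, some $c_j$ with $j\ne w$ is not an earlier neighbor of $c_w$. So (S4) errs with probability at most $2^{-r}$.

Suppose that $\bC$ is a clique, and let $c_a$ be its last vertex. Color $a$ always advances from a pair $(a,j)$. From a pair $(i,a)$ in round $\ell$, it is eliminated with probability $2^{-(r+\ell)}$. It therefore wins with probability at least $1-2^{-r}$, and then all checks in (S4) pass. In every case, the error probability is at most $2^{-r}\le\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:family}}

\begin{proof}
Compare skeletons, v-structures and prescribed edges. Deleting $Y$ from a member of $[\G_\bB]$ gives a member of $[\G_0]$. Adding $Y$ with parent set $\bB$ to any member of $[\G_0]$ gives a member of $[\G_\bB]$. So $\G_\bB$ agrees with $\G_0$ on $\bV\setminus\{Y\}$.

If $\bB\subseteq\bN$, then $Y$ is not adjacent to $X$, while all its neighbors are. The chordless paths from $X$ to $Y$ are thus the paths $(X,b,Y)$ with $b\in\bB$, and these are partially directed.

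If $\bB=\bN\cup\{X\}$, choose non-adjacent $a,b\in\bN$, which exist since $m\ge2$. Every member of $[\G_\bB]$ contains $a\to Y\leftarrow b$. The edge $Y\to X$ would force the v-structure $a\to X\leftarrow b$, which is absent. Hence $X\to Y$ in $\G_\bB$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first describe how a test depends on the parent set of the target.

\begin{lemma}\label{lem:form}
Let $\M_0$ be a MAG over $\bV\setminus\{Y\}$. Obtain $\M_\bB$ by adding $Y$ and the edges $b\to Y$ for $b\in\bB$. For each test $\bA\indep\bA'\mid\bZ$, either the answer is the same for all $\bB$, or there are sets $\bF$ and $\bF'$ such that
\[
\bA\nindep\bA'\mid\bZ\text{ in }\M_\bB\quad\Longleftrightarrow\quad\bB\text{ meets both $\bF$ and $\bF'$}.
\]
If $Y\notin\bZ$, we can take $\bF=\bF'$. In all cases, the answer depends on $\M_0$ only through its separations.
\end{lemma}

\begin{proof}
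We use (F1). Put $\bZ_0=\bZ\setminus\{Y\}$. For a set $\bE$ of vertices of $\M_0$ outside $\bZ_0$, let $R(\bE)$ consist of $\bE$ and all vertices joined to $\bE$ by an active walk given $\bZ_0$ in $\M_0$. On any walk of $\M_\bB$, an interior occurrence of $Y$ is a collider, and the occurrences next to $Y$ are not colliders.

If the test does not involve $Y$, no active walk visits $Y$, and the answer is constant. Otherwise assume by symmetry that $Y\notin\bA'$. If $\bA\setminus\{Y\}\nindep\bA'\mid\bZ_0$ in $\M_0$, the answer is again constant. In the remaining cases, every active walk from $\bA$ to $\bA'$ visits $Y$.

If $Y\in\bA$, such a walk starts at $Y$ and never returns to it. It exists if and only if $\bB$ meets $R(\bA')$.

If $Y\in\bZ$, the vertex before the first visit to $Y$ is in $\bB\cap R(\bA)$, and the vertex after the last visit is in $\bB\cap R(\bA')$. Conversely, two such vertices $b$ and $b'$, possibly equal, give an active walk through $b\to Y\leftarrow b'$.
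\end{proof}

\begin{lemma}\label{lem:cliques}
A test with $Y\in\bZ$ has the same answer in $\G_\bK$ for all non-empty cliques $\bK$ of $\cH$.
\end{lemma}

\begin{proof}
Take $\bP^*$, $\bN^*$ and $\D$ as in Lemma~\ref{lem:source}, for the CPDAG underlying $\G_0$. Adding $Y$ to $\D$ with parent set $\bK$ gives a DAG equivalent to the members of $[\G_\bK]$. Put $\bZ_0=\bZ\setminus\{Y\}$. The parents of $Y$ are already pairwise adjacent, and $Y\in\bZ$. So by (F4), independence holds if and only if $\bZ_0$ separates $\bA$ from $\bA'$ in the moral graph of $\D$ over
\[
\bE_\bK=an(\bA\cup\bA'\cup\bZ_0\cup\bK,\D).
\]
As $\bK\ne\emptyset$, this set contains $X$ and its ancestors. Let $\bE=an(\bA\cup\bA'\cup\bZ_0\cup\bN^*,\D)$. By Lemma~\ref{lem:source}, $\bE\setminus\bE_\bK\subseteq\bN^*$.

Add the vertices of $\bE\setminus\bE_\bK$ in topological order. When a vertex is added, its neighbors in the moral graph are its parents. These are already pairwise joined, by Lemma~\ref{lem:source} and because the members of $\bP^*$ have the common child $X$. So no edge appears between old vertices, and any path through the new vertex can bypass it. The separation is therefore unchanged. The answer is thus determined by $\bE$, which does not depend on $\bK$.
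\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
View the algorithm as a binary decision tree of depth at most $t$, whose instances are the sets $\bB$. Omit tests that have the same answer on all instances. By Lemma~\ref{lem:family} and Proposition~\ref{prop:types}, a maximal clique yields a possible cause, while the union of two distinct maximal cliques yields an implicit cause.

\medskip\noindent
\emph{Part (a).} By Lemma~\ref{lem:form}, each test asks whether $\bB$ meets some set $\bF$. If maximal cliques $\bK\ne\bK'$ reach the same node, so does $\bK\cup\bK'$. At that node, the union gets the same answer as at least one of them. A node whose subtree has height at most one is therefore reached by at most one maximal clique. By induction, for $h\ge1$, a node whose subtree has height at most $h$ is reached by at most $2^{h-1}$ maximal cliques.

The instance $\bN\cup\{X\}$ contains all the others, so it always gets the answer ``dependent''. Consider its branch. The instance $\bN$ has a different type, so it leaves this branch, say at test $j\le t$. Every maximal clique, being a subset of $\bN$, leaves at some test $i\le j$. None leaves at test $t$, since it would then share a leaf with $\bN$. Those that leave at test $i<t$ enter a subtree of height at most $t-i$. Hence
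\[
m\le\sum_{i=1}^{t-1}2^{t-i-1}=2^{t-1}-1 ,
\]
which gives $t\ge\lceil\log_2(m+1)\rceil+1=\lfloor\log_2m\rfloor+2$.

\medskip\noindent
\emph{Part (b).} For each test, fix $\bF$ and $\bF'$ as in Lemma~\ref{lem:form}, with $\bF=\bF'$ when $Y\notin\bZ$. Give a maximal clique the bit $1$ at this test if it meets $\bF$, and the bit $0$ otherwise.

If $\bK$ and $\bK'$ have the same bit, then $\bK$, $\bK'$ and $\bK\cup\bK'$ get the same answer. For bit $0$, all three get ``independent'', and so does $\emptyset$. For bit $1$ and $Y\notin\bZ$, all three get ``dependent''. For bit $1$ and $Y\in\bZ$, Lemma~\ref{lem:cliques} shows that both cliques meet $\bF'$ or neither does, and the union behaves likewise.

Record the bits of each maximal clique along its run, and pad the string with zeros to length $t$. If two maximal cliques had the same string, induction along the run would bring them and their union to one leaf. If one had the zero string, it would share a leaf with $\emptyset$. Both contradict correctness. So $m\le2^t-1$, that is, $t\ge\lfloor\log_2m\rfloor+1$.
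\end{proof}

\subsection{Proof of Proposition~\ref{prop:fixed}}

\begin{proof}
Let $\bN=\{0,1,\dots,2m-2\}$. Join $0$ to all other vertices, and join distinct $i,j\ge1$ when $|i-j|\le m-2$. This graph $\cH$ is chordal, with maximal cliques $\bK_i=\{0\}\cup\{i,\dots,i+m-2\}$ for $1\le i\le m$. Join $X$ to all of $\bN$. The resulting undirected chordal graph is a CPDAG, which we take as $\G_0$.

By Lemma~\ref{lem:form}, each non-constant test asks whether $\bB\subseteq\bS$ for some $\bS$. The list must distinguish any two instances of different types. It therefore contains:
\begin{itemize}
\item a set containing $\bN$, for the instances $\bN$ and $\bN\cup\{X\}$;
\item a set omitting $0$, for $\emptyset$ and $\{0\}$;
\item a set $\bS_1\supseteq\bK_1$ omitting $m$, for $\bK_1$ and $\bK_1\cup\{m\}$;
\item for each $2\le i\le m$, a set $\bS_i\supseteq\bK_i$ omitting $i-1$, for $\bK_i$ and $\bK_i\cup\{i-1\}$.
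\end{itemize}
If $i<j$, then $j-1\in\bK_i$, so $\bS_i\ne\bS_j$. Each $\bS_i$ contains $0$ and omits a vertex of $\bN$. Hence all $m+2$ sets are distinct.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:randlower}}\label{app:randlower}

\begin{proof}
Suppose that two players hold sets $x,y\subseteq\{1,\dots,k\}$. Deciding whether $x\cap y=\emptyset$ with error probability at most $1/3$ requires $\Omega(k)$ bits of communication, even with shared randomness \citep{kalyanasundaram1992,kushilevitz1997}.

In both parts, the parent set of $Y$ will be $\bB=\bB_x\cup\bB_y$, where each player knows one of the two sets. By Lemma~\ref{lem:form}, the players can answer any test with four bits: each announces whether their set meets $\bF$ and whether it meets $\bF'$. So $\Omega(k)$ tests are necessary, provided that the local structure does not depend on $(x,y)$ and that $X$ is a definite cause exactly when $x\cap y\ne\emptyset$.

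\medskip\noindent
\emph{Part (a).} Put $k=\min\{\omega-1,\lfloor\log_2m\rfloor\}$. Let $\cH$ consist of a clique $\{a_1,\dots,a_k\}$ and, for each $x\subseteq\{1,\dots,k\}$, a vertex $v_x$ adjacent exactly to the $a_i$ with $i\notin x$. This graph is chordal and has $2^k$ maximal cliques, each of size at most $k+1$. Form the undirected CPDAG $\G_0$ by joining $X$ to all its vertices. Take $\bB_x=\{v_x\}$ and $\bB_y=\{a_i:i\in y\}$. Then $\bB$ is a clique if and only if $x\cap y=\emptyset$. Lemma~\ref{lem:family} and Proposition~\ref{prop:types} complete the reduction.

\medskip\noindent
\emph{Part (b).} Let $\M_0$ be the graph of Example~\ref{ex:hidden} without $Y$, and put $\bW=\{a_1,b_1,\dots,a_k,b_k\}$. For every $\bB\subseteq\bW$, this is both the set of neighbors and the Markov blanket of $X$ in $\M_\bB$. We claim that $\cZ$ is the family of all cliques in $\bW$, whatever $\bB$ is.

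In any MAG equivalent to $\M_\bB$, the vertex $X$ is a non-collider on $(a_i,X,b_i)$. Hence $a_i$ or $b_i$ is a child of $X$, and every local configuration is a clique.

Conversely, for a clique $\bK\subseteq\bW$, obtain $\M_0^\bK$ from $\M_0$ by making the edges between $X$ and $\bK$ bidirected. This graph is ancestral. Its only non-adjacent pairs are the $\{a_i,b_i\}$. On a path between such a pair, every interior vertex in $\bW$ is a childless collider. The path $(a_i,X,b_i)$ has no collider, and $a_i\leftrightarrow v\leftrightarrow b_i$ is a path for every other $v\in\bW$. So $\{X\}$ is the one and only set separating $a_i$ from $b_i$, and $\M_0^\bK$ is a MAG equivalent to $\M_0$. By Lemma~\ref{lem:form}, adding $Y$ with parent set $\bB$ gives a MAG $\M_\bB^\bK$ equivalent to $\M_\bB$. Its local configuration is $\bK$. This proves the claim.

Take $\bB_x=\{a_i:i\in x\}$ and $\bB_y=\{b_i:i\in y\}$. If $x\cap y=\emptyset$, then $\bB$ is a clique, and $X$ is not a cause of $Y$ in $\M_\bB^\bB$. If $i\in x\cap y$, then every equivalent MAG contains $X\to a_i$ or $X\to b_i$. By Lemma~\ref{lem:chordless}, it contains $X\to a_i\to Y$ or $X\to b_i\to Y$. So $X$ is a definite cause, and $\Omega(k)=\Omega(d)$ tests are required.
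\end{proof}

\begin{thebibliography}{99}

\bibitem[Ali et~al.(2009)]{ali2009}
R.~A. Ali, T.~S. Richardson, and P.~Spirtes.
Markov equivalence for ancestral graphs.
\emph{Annals of Statistics}, 37(5B):2808--2837, 2009.

\bibitem[Andersson et~al.(1997)]{andersson1997}
S.~A. Andersson, D.~Madigan, and M.~D. Perlman.
A characterization of Markov equivalence classes for acyclic digraphs.
\emph{Annals of Statistics}, 25(2):505--541, 1997.

\bibitem[Blair and Peyton(1993)]{blair1993}
J.~R.~S. Blair and B.~Peyton.
An introduction to chordal graphs and clique trees.
In \emph{Graph Theory and Sparse Matrix Computation}. Springer, 1993.

\bibitem[Du and Hwang(2000)]{du2000}
D.-Z. Du and F.~K. Hwang.
\emph{Combinatorial Group Testing and Its Applications}.
World Scientific, second edition, 2000.

\bibitem[Fang and He(2020)]{fang2020}
Z.~Fang and Y.~He.
IDA with background knowledge.
In \emph{Uncertainty in Artificial Intelligence}, 2020.

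\bibitem[Fang et~al.(2022)]{fang2022}
Z.~Fang, Y.~Liu, Z.~Geng, S.~Zhu, and Y.~He.
A local method for identifying causal relations under Markov equivalence.
\emph{Artificial Intelligence}, 305:103669, 2022. arXiv:2102.12685.

\bibitem[Feige et~al.(1994)]{feige1994}
U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal.
Computing with noisy information.
\emph{SIAM Journal on Computing}, 23(5):1001--1018, 1994.

\bibitem[Franquesa~Mon\'es et~al.(2026)]{franquesa2026}
M.~Franquesa~Mon\'es, J.~Zhang, and C.~Uhler.
On the number of conditional independence tests in constraint-based causal discovery.
arXiv:2603.21844, 2026.

\bibitem[Kalyanasundaram and Schnitger(1992)]{kalyanasundaram1992}
B.~Kalyanasundaram and G.~Schnitger.
The probabilistic communication complexity of set intersection.
\emph{SIAM Journal on Discrete Mathematics}, 5(4):545--557, 1992.

\bibitem[Koster(2002)]{koster2002}
J.~T.~A. Koster.
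Marginalizing and conditioning in graphical models.
\emph{Bernoulli}, 8(6):817--840, 2002.

\bibitem[Kushilevitz and Nisan(1997)]{kushilevitz1997}
E.~Kushilevitz and N.~Nisan.
\emph{Communication Complexity}.
Cambridge University Press, 1997.

\bibitem[Lauritzen et~al.(1990)]{lauritzen1990}
S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen, and H.-G. Leimer.
Independence properties of directed Markov fields.
\emph{Networks}, 20:491--505, 1990.

\bibitem[Li et~al.(2025)]{li2025}
Z.~Li, Z.~Liu, F.~Xie, H.~Zhang, C.~Liu, and Z.~Geng.
Local identifying causal relations in the presence of latent variables.
In \emph{International Conference on Machine Learning}, PMLR 267:35390--35418, 2025.

\bibitem[Maathuis et~al.(2009)]{maathuis2009}
M.~H. Maathuis, M.~Kalisch, and P.~B\"uhlmann.
Estimating high-dimensional intervention effects from observational data.
\emph{Annals of Statistics}, 37(6A):3133--3164, 2009.

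\bibitem[Meek(1995)]{meek1995}
C.~Meek.
Causal inference and causal explanation with background knowledge.
In \emph{Uncertainty in Artificial Intelligence}, 1995.

\bibitem[Richardson(2003)]{richardson2003}
T.~Richardson.
Markov properties for acyclic directed mixed graphs.
\emph{Scandinavian Journal of Statistics}, 30(1):145--157, 2003.

\bibitem[Richardson and Spirtes(2002)]{richardson2002}
T.~Richardson and P.~Spirtes.
Ancestral graph Markov models.
\emph{Annals of Statistics}, 30(4):962--1030, 2002.

\bibitem[Roumpelaki et~al.(2016)]{roumpelaki2016}
A.~Roumpelaki, G.~Borboudakis, S.~Triantafillou, and I.~Tsamardinos.
Marginal causal consistency in constraint-based causal learning.
In \emph{UAI Workshop on Causation: Foundation to Application}, 2016.

\bibitem[Sadeghi and Lauritzen(2014)]{sadeghi2014}
K.~Sadeghi and S.~Lauritzen.
Markov properties for mixed graphs.
\emph{Bernoulli}, 20(2):676--696, 2014.

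\bibitem[Schubert et~al.(2026)]{schubert2026}
M.~Schubert, T.~Claassen, and S.~Magliacane.
Local causal discovery for statistically efficient causal inference.
In \emph{Artificial Intelligence and Statistics}, 2026. arXiv:2510.14582.

\bibitem[Verma and Pearl(1990)]{verma1990}
T.~Verma and J.~Pearl.
Equivalence and synthesis of causal models.
In \emph{Uncertainty in Artificial Intelligence}, 1990.

\bibitem[Zhang et~al.(2024)]{zhang2024}
J.~Zhang, K.~Shiragur, and C.~Uhler.
Membership testing in Markov equivalence classes via independence query oracles.
arXiv:2403.05759, 2024.

\bibitem[Zhao et~al.(2005)]{zhao2005}
H.~Zhao, Z.~Zheng, and B.~Liu.
On the Markov equivalence of maximal ancestral graphs.
\emph{Science in China Series A}, 48(4):548--562, 2005.

\bibitem[Zheng et~al.(2024)]{zheng2024}
Q.~Zheng, Y.~Liu, and Y.~He.
Local causal discovery with background knowledge.
arXiv:2408.07890, 2024.

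\bibitem[Zuo et~al.(2022)]{zuo2022}
A.~Zuo, S.~Wei, T.~Liu, B.~Han, K.~Zhang, and M.~Gong.
Counterfactual fairness with partially known causal graph.
In \emph{Advances in Neural Information Processing Systems}, 2022.

\end{thebibliography}

\end{document}
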